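# Robust Ergodic Decomposition: Dimension-Free Recovery of Multimodal Stationary Distributions from Corrupted Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a stationary distribution $\pi$ of a finite Markov chain from an adversarially corrupted transition matrix whose error, averaged under $\pi$, is at most $\varepsilon$. The chain need not mix: it may have $k$ arbitrarily slow modes, followed by a gap $\gamma$. The learner has $m$ samples from $\pi$ and no restart distribution. Let $\eta=\varepsilon/\gamma$. For $k\ge2$, we show that the minimax squared Hellinger error is $\tilde\Theta(\eta+k/m)$ for reversible chains and $\tilde\Theta(k\eta+k/m)$ for general chains, truncated at a constant. One polynomial-time algorithm attains both rates, and its error has no dependence on the number of states. The algorithm rests on a robust form of the ergodic decomposition, computed from the corrupted matrix alone. When $k=1$, one component of this decomposition is within $O(\eta\log(2/\eta))$ of $\pi$ in total variation, and a single sample identifies it.

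## 1 Introduction

Markov chains are used to represent distributions in sampling, ranking and generative modeling. The available transition matrix $\tilde P$ is often not the intended matrix $P$. A model fitted to stationary data is accurate only on average under the stationary distribution $\pi$, and the links of a network may be rewritten by the nodes that own them. In both cases some rows of $\tilde P$ are arbitrary. Since a single absorbing state can capture all of the long-run mass, the stationary distribution of $\tilde P$ can be very far from $\pi$.

Two methods are known for this problem.

- Gaitonde and Mossel (2025) assume that $P$ has spectral gap $\gamma$ and that the learner knows a restart distribution $\mu$ with $\|\mu/\pi\|_{L^p(\pi)}\le\beta$. They show that PageRank has total variation error $\tilde O(\sqrt{\beta\varepsilon^{1/q}/\gamma})$, where $1/p+1/q=1$. This bound is dimension-free. However, it excludes multimodal chains, and it requires $\mu$ to be already spread over the states in roughly the way $\pi$ is.
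- Koehler, Lee and Vuong (2025) allow reversible chains with $k$ slow modes, and start the chain from samples of $\pi$. A chain started at a point needs a burn-in that grows with the dimension. The corruption accumulates during this time, so their guarantee is not dimension-free.

These results leave open whether dimension-free recovery is possible from a few samples, or without a spectral gap. We show that it is, and we determine the optimal error up to logarithmic factors. In the table, $\eta=\varepsilon/\gamma$, and $\tilde\Theta$ hides powers of $\log k$ and $\log(2/\eta)$.

| Chain | Samples | Minimax squared Hellinger error |
|---|---|---|
| $k=1$ | one | $\Theta(\eta)$ |
| reversible, $k\ge2$ | $m$ | $\tilde\Theta(1\wedge(\eta+k/m))$ |
| general, $k\ge2$ | $m$ | $\tilde\Theta(1\wedge(k\eta+k/m))$ |

**The uncorrupted case: ergodic decomposition.** If $\tilde P=P$, the solution is classical. Each recurrent class carries one stationary distribution, and $\pi$ is a mixture of at most $k$ of these. Samples are needed only to estimate the mixture weights. Recurrent classes can be destroyed by an arbitrarily small corruption, and our task is to find a stable substitute for them.

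### 1.1 Challenges

Running $\tilde P$ from the samples does not suffice. Let $P$ be the walk on a $d$-regular expander, and let $\tilde P$ fall into an absorbing state with probability $\varepsilon/2$ at each step. After $t$ steps the walk occupies at most $md^t$ vertices and has survived with probability $(1-\varepsilon/2)^t$. On a large expander, no value of $t$ is useful.

Graph partitioning faces two other obstacles. First, the natural edge weights $\pi(x)\tilde P(x,y)$ depend on the unknown $\pi$. Second, the usual analysis of recursive partitioning loses a factor logarithmic in the number of states.

### 1.2 Contributions

1. We show that the stationary distribution $\nu$ of a slightly regularized corrupted chain has the correct local shape, however far it is from $\pi$. The Dirichlet energy of $\sqrt{\pi/\nu}$ is $O(\eta)$ for reversible $P$ and $O(k\eta)$ in general (Theorem 4.1).

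2. For $k=1$, we compute from $\tilde P$ alone a list of distributions with disjoint supports that approximates every $\pi$ consistent with $\tilde P$ (Theorem 4.2). Thus one sample can replace the restart distribution.

3. For every $k$, we give a polynomial-time estimator that attains the rates in the table (Theorem 4.3). To our knowledge, it is the first dimension-free guarantee for corrupted chains without a spectral gap.

4. We prove matching lower bounds (Theorem 4.4). A reversible chain tolerates corruption $\gamma/\mathrm{polylog}(k)$. For a general chain, corruption of order $\gamma/k$ already defeats every sample size that is independent of the number of states.

### 1.3 Past Works

*Perturbation of Markov chains:* Mitrophanov (2005) bounds the change in the stationary distribution by the largest error in a row. Kar and Singh (2024) replace the largest error by its stationary average, for uniformly ergodic chains. Lemma A.1 is a finite-horizon form of their weighted telescoping argument. Our corruption model is that of Gaitonde and Mossel (2025). The use of singular values of $I-P$, and of time averages to exploit them, follows Chatterjee (2023).

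*Slowly mixing chains:* Aggregating nearly closed classes goes back to Simon and Ando (1961). Our last step applies the data-based initialization of Koehler, Lee and Vuong (2025) to an aggregated chain. Liu et al. (2024) study reversible chains through distributions whose density has small Dirichlet energy.

*Graph partitioning:* We use recursive spectral cuts and the halving argument of Kannan, Vempala and Vetta (2004), together with a minimum-cut improvement step in the style of Andersen and Lang (2008). Allen-Zhu, Lattanzi and Mirrokni (2013) recover a cluster of an undirected graph from one seed, when its inner gap exceeds its outer conductance by a logarithmic factor. Kwok et al. (2013) use a higher-order gap to approximate a smooth function by a few steps, and Appendix B uses a similar count.

## 2 Problem Setup

**Notation.** The state space $\mathcal X$ has $n$ elements. Distributions are row vectors, and $(\pi\otimes P)(x,y)=\pi(x)P(x,y)$. For a function $v$ on pairs of states, $v(A,B)=\sum_{x\in A,y\in B}v(x,y)$. Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. The letters $c,C$ denote positive absolute constants.

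For nonnegative vectors, let $H^2(a,b)=\sum_x(\sqrt{a(x)}-\sqrt{b(x)})^2$. We use the following standard facts:

- $H$ is a metric that contracts under Markov kernels.
- $H^2(a,b)\le\|a-b\|_1$, and $\|a-b\|_1\le2H(a,b)$ for distributions.
- $H^2(\sum_i a_i,\sum_i b_i)\le\sum_iH^2(a_i,b_i)$.

Let $P$ be an unknown transition matrix and let $\pi P=\pi$. We do not require irreducibility or full support. The learner receives a transition matrix $\tilde P$, independent samples $X_1,\dots,X_m\sim\pi$, an integer $k\ge1$, and numbers $0<\varepsilon\le\gamma\le1$.

**Assumption 2.1 (Corruption).** $\sum_{x,y}\pi(x)|P(x,y)-\tilde P(x,y)|\le\varepsilon$.

**Assumption 2.2 ($k$ slow modes).** There is a subspace $E\subseteq L^2(\pi)$ of dimension at most $k$ such that $\|(I-P)f\|\ge\gamma\|f\|$ for all $f\perp E$.

For $k=1$, Assumption 2.2 is implied by the gap condition of Gaitonde and Mossel, namely $\|Pf\|\le(1-\gamma)\|f\|$ for mean-zero $f$. For reversible $P$, it says that $I-P$ has at most $k$ eigenvalues below $\gamma$.

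Throughout, we write
$$\eta=\varepsilon/\gamma,\qquad L=\lceil\log_2(4k)\rceil,\qquad \kappa=\begin{cases}1&\text{if $P$ is reversible with respect to $\pi$,}\\ k&\text{otherwise.}\end{cases}$$
The algorithm is not told whether $P$ is reversible.

## 3 Algorithm

The algorithm, RED (Robust Ergodic Decomposition), first partitions $\mathcal X$ and assigns a distribution to each piece. It uses the samples only afterwards, to weight the pieces.

**Flow graph.** Let $t=\lceil4/\gamma\rceil$ and
$$T(x,y)=\frac{1-\eta}{t}\sum_{i=0}^{t-1}\tilde P^i(x,y)+\frac\eta n .$$
Let $\nu>0$ be the stationary distribution of $T$. Put $F=\nu\otimes T$ and $w(x,y)=\frac12(F(x,y)+F(y,x))$. Both marginals of $F$, and both marginals of $w$, equal $\nu$.

**Splitting rule.** Let $\varphi=1/(32L)$. For $U\subseteq\mathcal X$, define
$$\lambda(U)=\min_{f}\frac{\frac12\sum_{x,y\in U}w(x,y)(f(x)-f(y))^2}{\min_{a\in\mathbb R}\sum_{x\in U}\nu(x)(f(x)-a)^2},$$
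where $f$ ranges over nonconstant functions on $U$. For a singleton, set $\lambda(U)=\infty$.

Cheeger's inequality (Sinclair and Jerrum 1989) states that if $f$ has quotient $R$, then some nontrivial level set $S_0$ of $f$ satisfies $w(S_0,U\setminus S_0)\le\sqrt{2R}\,\min\{\nu(S_0),\nu(U\setminus S_0)\}$. Hence, if $\lambda(U)<\varphi^2/4$, an approximate eigenvector yields a set $S_0$ with
$$w(S_0,U\setminus S_0)<\varphi\min\{\nu(S_0),\nu(U\setminus S_0)\}.\tag{1}$$
We improve this cut by one minimum-cut computation:
$$S\in\arg\min_{S\subseteq U}\ \big\{w(S,U\setminus S)+\varphi\,\nu(S\,\triangle\,S_0)\big\}.\tag{2}$$
By (1), $S_0$ has a smaller objective than both $\emptyset$ and $U$. So $S$ is a nonempty proper subset of $U$.

**Aggregated chain.** Given the final pieces $U_1,\dots,U_J$, the *components* are $\nu_j=\nu(\cdot\mid U_j)$. Define
$$\bar T(i,j)=(\nu_i\otimes T)(U_i,U_j),\qquad M=\tfrac12(I+\bar T).$$

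> **Algorithm 1: RED**
>
> 1. Compute $T$, $\nu$ and $w$. Start with the single piece $\mathcal X$.
> 2. While some piece $U$ has $\lambda(U)<\varphi^2/4$, replace it by $S$ and $U\setminus S$ from (2).
> 3. Let $\hat p_0(j)$ be the fraction of samples that lie in $U_j$.
> 4. Set $s=2\lceil(384L)^2\ln(2/\eta)\rceil$ and $\hat p=\hat p_0M^s$.
> 5. Return the components $\nu_1,\dots,\nu_J$ and the estimate $\hat\pi=\sum_j\hat p(j)\nu_j$.

**Remark 3.1.** There are at most $n-1$ splits, so the running time is polynomial in the input length and $1/\gamma$. RED reads the whole matrix. Unlike the sampler of Koehler, Lee and Vuong, it is not efficient on implicitly described state spaces of exponential size.

## 4 Error Analysis

Theorems 4.1–4.3 hold for every pair $(P,\pi)$ that satisfies Assumptions 2.1 and 2.2. We begin with the estimate that justifies working with $\nu$. Let $g=\pi/\nu$, and define its *energy*
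$$\mathcal E=\sum_{x,y}F(x,y)\big(\sqrt{g(x)}-\sqrt{g(y)}\big)^2 .$$

**Theorem 4.1.** We have $\mathcal E\le384k\eta$. If $P$ is reversible, then $\mathcal E\le8\eta$.

The next two theorems are the guarantees for RED.

**Theorem 4.2 (One mode).** If $k=1$, there is an index $j$ such that
$$\pi(U_j)\ge1-C\eta,\qquad H^2(\nu_j,\pi)\le C\eta,\qquad\|\nu_j-\pi\|_1\le C\eta\log(2/\eta).$$

**Theorem 4.3 (Many modes).** For all $k,m\ge1$,
$$\mathbb E\,H^2(\hat\pi,\pi)\le C\,\kappa\eta\,L^6\log^2(2/\eta)+C\,\frac km\,L^2\log(2/\eta).$$

Only the logarithmic factors can be improved.

**Theorem 4.4 (Lower bound).** Fix $k,m\ge1$ and $0<\varepsilon\le\gamma\le1/2$. There are a finite state space and a matrix $\tilde P$ such that every estimator has
$$\mathbb E\,H^2(\hat\pi,\pi)\ge c\min\Big\{1,\ k\eta+\frac{k-1}m\Big\}$$
for some $(P,\pi)$ satisfying Assumptions 2.1 and 2.2. If $P$ is required to be reversible, the same holds with $\eta$ in place of $k\eta$.

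Complete proofs are in Appendices A–E.

*Proof sketch of Theorem 4.3.* Let $p(j)=\pi(U_j)$ and $\bar\pi=\sum_jp(j)\nu_j$. Then
$$H(\hat\pi,\pi)\le\underbrace{H(\bar\pi,\pi)}_{(a)}+\underbrace{H(pM^s,p)}_{(b)}+\underbrace{H(\hat p_0M^s,pM^s)}_{(c)}.\tag{3}$$

**Bounding (a):** Each piece satisfies a Poincaré inequality, so Theorem 4.1 forces $g$ to be nearly constant on the pieces.

**Bounding (b):** By the bound on (a), $M$ is close to an aggregation of the true chain, for which $p$ is stationary.

**Bounding (c):** The partition may have as many as $n$ pieces, so $\hat p_0$ need not be close to $p$. However, at most $2k$ pieces retain most of their mass over one time-averaged step. The optimality of the cuts (2) implies that the chain reaches one of these pieces quickly. Its later law depends only on which piece it reached and when, which leaves $O(ks)$ probabilities to estimate. ∎

**Corollary 4.5 (Selecting the component).** Let $k=1$, and let $j$ and $C$ be as in Theorem 4.2.

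(i) The piece containing $X_1$ is $U_j$ with probability at least $1-C\eta$. Returning its component gives expected squared Hellinger error $O(\eta)$.

(ii) If $\|\mu/\pi\|_{L^p(\pi)}\le\beta$ and $\beta(C\eta)^{1/q}<1/2$, then $U_j$ is the piece of largest $\mu$-mass.

(iii) If $\frac12\|\mu-\pi\|_1\le1-\alpha$ and $C\eta\le\alpha/2$, then $U_j$ is one of the at most $2/\alpha$ pieces of $\mu$-mass at least $\alpha/2$.

*Proof.* Part (i) is immediate. For (ii), Hölder's inequality gives $\mu(U_j^c)\le\beta\,\pi(U_j^c)^{1/q}<1/2$. For (iii), $\mu(U_j)\ge\pi(U_j)-(1-\alpha)\ge\alpha/2$. ∎

Since $\eta^{1/q}\le\varepsilon^{1/q}/\gamma$, part (ii) applies whenever the bound of Gaitonde and Mossel is below a small constant. The error is then $O(\eta\log(2/\eta))$, whatever $\beta$ and $p$ are.

**Remark 4.6 (Contaminated samples).** The estimate $\hat\pi$ is a Markov kernel applied to the empirical distribution. If an adversary replaces an $\alpha$ fraction of the samples, $\hat\pi$ therefore moves by at most $2\alpha$ in $\ell_1$. Theorem 4.3 continues to hold with an additional term $C\alpha$.

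## 5 Conclusion

A corrupted transition matrix determines the shape of a stationary distribution inside each mode, and a few samples determine the weights of the modes. The resulting error is independent of the number of states. The corruption is amplified by a factor of $k$ for general chains, and by at most polylogarithmic factors for reversible ones. It remains open whether the logarithms in Theorem 4.3 are needed, and whether the decomposition can be computed in nearly linear time.

## A Properties of the Averaged Chain

Define
$$K=\frac1t\sum_{i=0}^{t-1}P^i,\qquad Q=\pi\otimes K,\qquad\zeta=2\eta .$$
Both marginals of $Q$ equal $\pi$, and $Q$ is symmetric when $P$ is reversible.

**Lemma A.1.** $\|Q-\pi\otimes T\|_1\le2\zeta$. In particular, the expectations of a $[0,1]$-valued function under $Q$ and under $\pi\otimes T$ differ by at most $\zeta$.

*Proof.* Write $|A|_\pi=\sum_{x,y}\pi(x)|A(x,y)|$. This seminorm does not increase under left multiplication by $P$, because $\pi P=\pi$. It also does not increase under right multiplication by any transition matrix. The identity
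$$P^i-\tilde P^i=\sum_{l<i}P^l(P-\tilde P)\tilde P^{i-1-l}$$
therefore gives $|P^i-\tilde P^i|_\pi\le i\varepsilon$. The average over $i<t$ is at most $(t-1)\varepsilon/2\le2\eta$. The uniform term in $T$ adds at most $2\eta$. ∎

Call a nonzero $f\in L^2(\pi)$ *sticky* if $\langle f,Kf\rangle\ge\frac34\|f\|^2$. Call a set sticky if its indicator is sticky. Every set $S$ that is not sticky satisfies $Q(S,S^c)\ge\pi(S)/4$.

**Lemma A.2.** (i) A family of pairwise orthogonal sticky functions has at most $2k$ members.

(ii) If $k=1$, then $K$ and its adjoint $K^*$ have norm at most $1/2$ on mean-zero functions. Consequently, $Q(S,S^c)\ge\frac12\pi(S)\pi(S^c)$ for every set $S$.

*Proof.* The subspace $V=\{f:Kf\perp E\}$ has codimension at most $k$. For $f\in V$,
$$\|Kf\|\le\frac{\|(I-P)Kf\|}{\gamma}=\frac{\|(I-P^t)f\|}{\gamma t}\le\frac12\|f\|.$$

(i) Take $N>k$ orthogonal sticky functions. The compression of $K$ to their span has trace at least $3N/4$. The span has an orthonormal basis with at least $N-k$ members in $V$, and $K$ is a contraction. So the trace is at most $k+(N-k)/2$, which gives $N\le2k$.

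(ii) By the min-max principle, the second largest singular value of $K$ is at most $1/2$. Both $K$ and $K^*$ fix the constants, so this singular value is their norm on mean-zero functions. Finally, $Q(S,S^c)=\langle\mathbf 1_S,(I-K)\mathbf 1_S\rangle\ge\frac12\mathrm{Var}_\pi(\mathbf 1_S)$. ∎

## B Proof of Theorem 4.1

For a pair $(x,y)$, write $a=g(x)$ and $b=g(y)$. Note that $F(x,y)\,a=\pi(x)T(x,y)$.

**Reversible chains.** Let $\chi(x,y)=(a-b)/(a+b)$, with $0/0=0$. Then
$$(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{a+b}=(b-a)+2a\chi(x,y).$$
The term $b-a$ sums to zero against $F$, because $F$ has equal marginals. Hence $\mathcal E\le2\,\mathbb E_{\pi\otimes T}\chi$. Since $\chi$ is antisymmetric and $Q$ is symmetric, $\mathbb E_Q\chi=0$. As $|\chi|\le1$, Lemma A.1 gives $\mathcal E\le4\zeta=8\eta$.

**General chains.** We show that each dyadic scale of $g$ contributes $O(\zeta)$ to the energy, and that only $O(k)$ scales matter.

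*Step 1: an inequality at each level.* For $u>0$, put $c_u(x,y)=|a-u|\,\mathbf 1\{a\wedge b\le u<a\vee b\}$. Equivalently,
$$c_u(x,y)=(a-u)\big(\mathbf 1\{a>u\}-\mathbf 1\{b>u\}\big).$$
Let $S=\{g>u\}$. Using $\nu T=\nu$, $\pi K=\pi$ and Lemma A.1, we get
$$\sum_{x,y}F(x,y)\,c_u(x,y)=\pi(S)-(\pi T)(S)\le\zeta.\tag{4}$$

*Step 2: ramp functions.* For $j\in\mathbb Z$, let $\psi_j(x)=\min\{1,(2^{-j}g(x)-1)_+\}$. The levels $u\in[2^j,2^{j+1}]$ that lie between $a$ and $b$ form an interval of length $\ell=2^j|\psi_j(x)-\psi_j(y)|\le2^j$. This interval lies on one side of $a$, at distance at least $d=(a-2^{j+1})_+$ from it. So $\int_{2^j}^{2^{j+1}}c_u\,du\ge\ell^2/2+d\ell$, and
$$a\,(\psi_j(x)-\psi_j(y))^2\le(2^{j+1}+d)\frac{\ell^2}{4^j}\le\frac{2\ell^2+d\ell}{2^j}\le\frac4{2^j}\int_{2^j}^{2^{j+1}}c_u\,du .$$
Sum against $F$, apply (4), and then apply Lemma A.1. This gives
$$\sum_{x,y}Q(x,y)(\psi_j(x)-\psi_j(y))^2\le5\zeta.\tag{5}$$

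*Step 3: few scales carry the mass.* Call $O_j=\{x:2^j\le g(x)<2^{j+1}\}$ an *octave*. Scan the octaves upward from the lowest nonempty one, forming blocks $[l_i,r_i]$ as follows. A block ends at the first index $r_i$ at which its total $\pi$-mass reaches $20\zeta$. The next block starts at $l_{i+1}=r_i+3$. Stop when the remaining mass is less than $20\zeta$.

The functions $f_i=\psi_{l_i-1}-\psi_{r_i+1}$ have disjoint supports. Each equals $1$ on its block, so $\|f_i\|^2\ge20\zeta$. Along any pair $(x,y)$, the increments of the two ramps have the same sign. Hence (5) gives
$$\|f_i\|^2-\langle f_i,Kf_i\rangle=\frac12\sum_{x,y}Q(x,y)(f_i(x)-f_i(y))^2\le5\zeta\le\frac14\|f_i\|^2 .$$
So every $f_i$ is sticky, and by Lemma A.2 there are at most $2k$ blocks.

Mark the octaves $r_i,r_i+1,r_i+2$ for each $i$. At most $6k$ octaves are marked. The union $Z$ of the unmarked octaves satisfies $\pi(Z)\le(2k+1)\cdot20\zeta\le60k\zeta$.

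*Step 4: summing over scales.* Group the pairs according to the octave of $a\vee b$. Pairs with $a=b=0$ contribute nothing.

If that octave is unmarked, then $(\sqrt a-\sqrt b)^2\le a\mathbf 1_Z(x)+b\mathbf 1_Z(y)$. These pairs contribute at most $2\pi(Z)\le120k\zeta$ in total.

Now suppose that $a\vee b\in[2^j,2^{j+1})$ with $j$ marked. The levels in $[2^{j-1},2^{j+1}]$ between $a$ and $b$ form an interval of length at least $|a-b|/2$, lying on one side of $a$. Thus
$$\int_{2^{j-1}}^{2^{j+1}}c_u\,du\ge\frac{(a-b)^2}8\ge\frac{2^j}8(\sqrt a-\sqrt b)^2 .$$
By (4), each marked octave contributes at most $8\cdot\frac32\zeta=12\zeta$. Altogether, $\mathcal E\le(120+72)k\zeta=384k\eta$. ∎

## C Properties of the Partition

The energy is unchanged if $F$ is replaced by $w$. Since $(a-b)_+\le2\sqrt a\,|\sqrt a-\sqrt b|$, the Cauchy–Schwarz inequality gives, for $v\in\{F,w\}$ and every set $B$,
$$\sum_{x\in B}\sum_yv(x,y)(g(x)-g(y))_+\le2\sqrt{\pi(B)\,\mathcal E}.\tag{6}$$
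For $f\ge0$, write $G_f(x)=\sum_yw(x,y)(f(x)-f(y))_+$.

**Lemma C.1 (Stability of the cuts).** Suppose RED splits a piece into $S$ and $S'$, named in either order. For every $f\ge0$,
$$\sum_{x\in S,\,y\in S'}w(x,y)f(x)\le\sum_{x\in S}\big(G_f(x)+\varphi\,\nu(x)f(x)\big).$$

*Proof.* Moving a set $Z\subseteq S$ to the other side cannot decrease the objective in (2). The move changes the penalty term by at most $\varphi\nu(Z)$, so
$$w(Z,S')\le w(Z,S\setminus Z)+\varphi\,\nu(Z).$$
Take $Z=\{x\in S:f(x)>u\}$ and integrate over $u>0$. ∎

**Lemma C.2 (Approximation by a mixture).** $H^2(\bar\pi,\pi)\le4\mathcal E/\varphi^2$.

*Proof.* For $p(j)>0$, let $\theta_j$ be the Euclidean angle between the nonnegative vectors $\sqrt\pi\,\mathbf 1_{U_j}$ and $\sqrt\nu\,\mathbf 1_{U_j}$. The piece $U_j$ contributes $2p(j)(1-\cos\theta_j)\le2p(j)\sin^2\theta_j$ to $H^2(\bar\pi,\pi)$. Since $\lambda(U_j)\ge\varphi^2/4$,
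$$p(j)\sin^2\theta_j=\min_a\sum_{x\in U_j}\nu(x)\big(\sqrt{g(x)}-a\big)^2\le\frac2{\varphi^2}\sum_{x,y\in U_j}w(x,y)\big(\sqrt{g(x)}-\sqrt{g(y)}\big)^2 .$$
Sum over $j$. ∎

The next lemma shows that the true chain cannot be trapped among the non-sticky pieces. Its proof follows each state through only $L$ halvings of mass, which is why $\log n$ does not appear.

**Lemma C.3.** Let $\Delta=96L\zeta+6400L^2\mathcal E$. If $B$ is a union of final pieces, none of which is sticky, then
$$\pi(B)\le96L\,Q(B,B^c)+\Delta .$$

*Proof.* Assume $\pi(B)>0$, and let $f=g\mathbf 1_B$. The splits made by RED form a binary tree. Starting at the root, *expand* a node $U$ if RED split it and $\pi(U\cap B)>\pi(B)/(4k)$. The nodes that are reached but not expanded partition $\mathcal X$; call them *cells*. A pair $(x,y)$ is *separated* if $x$ and $y$ lie in different cells.

*The separated flow is large.* For each cell $V$, the set $V\cap B$ is either a non-sticky final piece or has mass at most $\pi(B)/(4k)$. By Lemma A.2, at most $2k$ of these sets are sticky. So the non-sticky ones have total mass at least $\pi(B)/2$, and each of them loses at least a quarter of its mass under $K$. A transition that leaves $V\cap B$ either leaves $B$ or is separated. By Lemma A.1,
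$$\frac{\pi(B)}8\le Q(B,B^c)+\zeta+\sum_{(x,y)\text{ separated}}F(x,y)f(x).\tag{7}$$

*The separated flow is small.* Let $\Gamma=\sum_xG_f(x)$. Since $F$ has equal marginals,
$$\Gamma=\frac12\sum_{x,y}F(x,y)|f(x)-f(y)|=\sum_{x,y}F(x,y)(f(x)-f(y))_+ .$$
At each expanded node, let $S$ be the child with the smaller value of $\pi(\cdot\cap B)$, and let $S'$ be the other child. A given state belongs to at most $L$ such sets $S$, because each of them at least halves this mass.

Every separated pair is separated at exactly one expanded node. Write $f(x)=f(x)\wedge f(y)+(f(x)-f(y))_+$ and apply Lemma C.1:
$$\sum_{\text{separated}}F(x,y)f(x)\le\Gamma+2\sum_{\text{expanded}}\ \sum_{x\in S,\,y\in S'}w(x,y)f(x)\le\Gamma+2L\big(\Gamma+\varphi\,\pi(B)\big).\tag{8}$$
Splitting the sum for $\Gamma$ according to whether $y\in B$, and using Lemma A.1 and (6), gives
$$\Gamma\le Q(B,B^c)+\zeta+2\sqrt{\pi(B)\mathcal E}.\tag{9}$$

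Combine (7)–(9), using $2L\varphi=1/16$ and $L\ge2$:
$$\frac{\pi(B)}{16}\le3L\big(Q(B,B^c)+\zeta\big)+5L\sqrt{\pi(B)\mathcal E}.$$
The last term is at most $\pi(B)/32+200L^2\mathcal E$. Rearranging proves the lemma. ∎

## D Error Analysis

### D.1 Proof of Theorem 4.2

We may assume that $\eta$ is below a small absolute constant, since otherwise the claims hold by enlarging $C$. By Theorem 4.1, we then have $32\zeta+4096\mathcal E\le1/2$.

**One piece holds most of the mass.** Descend the tree of splits along a path $\mathcal X=V_0\supset V_1\supset\cdots$, always choosing the child of larger $\pi$-mass. Let $R_i=\mathcal X\setminus V_i$. Apply Lemma C.1 with $f=g$ to the disjoint sets $V_{l-1}\setminus V_l$ for $l\le i$, and add the results. Since $V_i\subseteq V_l$, inequality (6) gives
$$\sum_{x\in R_i,\,y\in V_i}w(x,y)g(x)\le2\sqrt{\pi(R_i)\mathcal E}+\varphi\,\pi(R_i).$$
Using $F\le2w$, $2\varphi\le1/16$ and Lemma A.1, we get
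$$Q(R_i,V_i)\le\zeta+4\sqrt{\pi(R_i)\mathcal E}+\frac{\pi(R_i)}{16}\le\zeta+128\,\mathcal E+\frac{3\pi(R_i)}{32}.$$

Suppose that $\pi(V_{i-1})\ge1/2$. Then $\pi(V_i)\ge1/4$, and Lemma A.2(ii) gives $Q(R_i,V_i)\ge\pi(R_i)/8$. Therefore
$$\pi(R_i)\le32\zeta+4096\,\mathcal E\le1/2 .$$
By induction, this bound holds along the whole path. The path ends at a piece $U_j$ with $\pi(U_j^c)\le C\eta$.

**Hellinger distance.** We have $H^2(\nu_j,\bar\pi)\le\|\nu_j-\bar\pi\|_1=2\pi(U_j^c)$. Together with Lemma C.2, this gives $H^2(\nu_j,\pi)\le C\eta$.

**Total variation.** Let $\nu'=\nu/\nu(U_j)$ and $\rho=\nu'\wedge2\pi$. Then $\rho T\le\nu'$ and $\rho T\le2\pi T$, so
$$(\rho T-\rho)_+\le2(\pi T-\pi)_+ .$$
Since $T$ preserves total mass, $\|\rho T-\rho\|_1\le4\zeta$. Lemma A.1 and $\rho\le2\pi$ give $\|\rho K-\rho T\|_1\le4\zeta$. Hence $\|\rho K^i-\rho\|_1\le8i\zeta$ for all $i$.

The density $\rho/\pi$ takes values in $[0,2]$, so its variance is at most $1$. By Lemma A.2(ii), $\|\rho K^i-\rho(\mathcal X)\pi\|_1\le2^{-i}$. Taking $i=\lceil\log_2(1/\eta)\rceil$ gives
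$$\|\rho-\rho(\mathcal X)\pi\|_1\le C\eta\log(2/\eta).$$
Finally, the inequality $a-2b\le2(\sqrt a-\sqrt b)^2$ gives
$$\|\rho-\nu_j\|_1=\rho(U_j^c)+\sum_x(\nu_j(x)-2\pi(x))_+\le2\pi(U_j^c)+2H^2(\nu_j,\pi)\le C\eta .$$
In particular $|\rho(\mathcal X)-1|\le C\eta$, and the triangle inequality completes the proof. ∎

### D.2 Proof of Theorem 4.3

Let $\bar Q(i,j)=Q(U_i,U_j)$ and $\bar K(i,j)=\bar Q(i,j)/p(i)$, with arbitrary rows where $p(i)=0$. The chain $M_\circ=\frac12(I+\bar K)$ has stationary distribution $p$. For a path $(Y_0,\dots,Y_s)$ of piece indices, let $\mathsf{Miss}$ be the event that it visits no sticky piece.

**Lemma D.1.** For the chain $M_\circ$ started from $p$, we have $\Pr(\mathsf{Miss})\le2\Delta+\eta$.

*Proof.* In this proof, norms and inner products are those of $L^2(p)$. Let $W$ be the set of indices of non-sticky pieces of positive mass. Let $v$ be a $[0,1]$-valued function supported on $W$, and put $D(v)=\sum_{i,j}\bar Q(i,j)(v_i-v_j)^2$.

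Apply Lemma C.3 to the union of the pieces with $v_j^2>u$, and integrate over $u\in(0,1)$. Since $\bar Q$ has equal marginals,
$$\|v\|^2\le48L\sum_{i,j}\bar Q(i,j)|v_i^2-v_j^2|+\Delta\le96L\,\|v\|\sqrt{D(v)}+\Delta ,$$
where the second step is Cauchy–Schwarz. So $\|v\|^2\ge2\Delta$ implies $D(v)\ge\|v\|^2/(192L)^2$.

Let $A$ be the restriction of $M_\circ$ to $W$. Then
$$\|Av\|^2\le\tfrac12\|v\|^2+\tfrac12\langle v,\bar Kv\rangle=\|v\|^2-\tfrac14D(v)\le\max\big\{2\Delta,\ (1-(384L)^{-2})\|v\|^2\big\}.$$
The function $Av$ is again $[0,1]$-valued and supported on $W$. Iterating gives $\|A^{s/2}\mathbf 1_W\|^2\le\max\{2\Delta,\eta\}$.

The same bound holds for $A^*$, because $\bar K^*$ is a Markov kernel with the same stationary distribution and the same quadratic form. The lemma follows by applying Cauchy–Schwarz to $\Pr(\mathsf{Miss})=\langle(A^*)^{s/2}\mathbf 1_W,A^{s/2}\mathbf 1_W\rangle$. ∎

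We now bound the three terms of (3). Put $h=H(\bar\pi,\pi)+\sqrt{2\zeta}$. By Theorem 4.1 and Lemma C.2,
$$h^2+\Delta\le CL^2\kappa\eta.\tag{10}$$

**Term (a)** is at most $h$.

**Term (b).** By subadditivity, data processing and Lemma A.1,
$$H(p\otimes M,\,p\otimes M_\circ)\le H(p\otimes\bar T,\,p\otimes\bar K)\le H(\bar\pi\otimes T,\,Q)\le h .$$
Let $\mathbb P_l$ be the law of a path that starts from $p$, takes $l$ steps with $M_\circ$, and then takes $s-l$ steps with $M$. The laws $\mathbb P_l$ and $\mathbb P_{l+1}$ differ in a single transition, whose starting point has law $p$. So $H(\mathbb P_l,\mathbb P_{l+1})\le h$, and $H(\mathbb P_0,\mathbb P_s)\le sh$. Data processing and Lemma D.1 then give
$$H(pM^s,p)\le sh,\qquad\mathbb P_0(\mathsf{Miss})\le2(2\Delta+\eta)+2s^2h^2.\tag{11}$$

**Term (c).** For a path outside $\mathsf{Miss}$, record the pair $o=(\tau,Y_\tau)$, where $\tau$ is the time of its first visit to a sticky piece. By Lemma A.2, there are at most $2k(s+1)$ possible records.

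Let $\hat a(o)$ and $a(o)$ be the probabilities of $o$ for the chain $M$ started from $\hat p_0$ and from $p$, respectively. Then $\hat a(o)$ is an average of $m$ independent $[0,1]$-valued variables with mean $a(o)$. For $a(o)>0$,
$$\mathbb E\big(\sqrt{\hat a(o)}-\sqrt{a(o)}\big)^2\le\frac{\mathrm{Var}\,\hat a(o)}{a(o)}\le\frac1m ,$$
and the left side vanishes if $a(o)=0$.

Given the record $o=(\tau,j)$, the endpoint $Y_s$ has law $\rho_o=M^{s-\tau}(j,\cdot)$, whatever the initial distribution. Thus
$$\hat p_0M^s=\sum_o\hat a(o)\rho_o+\hat r,\qquad pM^s=\sum_oa(o)\rho_o+r,$$
where $\hat r,r\ge0$ and $\mathbb E\|\hat r\|_1=\|r\|_1=\mathbb P_0(\mathsf{Miss})$. By subadditivity,
$$\mathbb E\,H^2(\hat p_0M^s,pM^s)\le\frac{2k(s+1)}m+2\,\mathbb P_0(\mathsf{Miss}).\tag{12}$$

Substituting (10)–(12) into (3) gives $\mathbb EH^2(\hat\pi,\pi)\le C(s^2L^2\kappa\eta+ks/m)$. The theorem follows because $s\le CL^2\log(2/\eta)$. ∎

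## E Proof of Theorem 4.4

We give three constructions. The theorem follows by choosing the applicable one with the largest error. The last two are reversible.

**The term $k\eta$, for $k\ge2$.** In this construction each step of the chain forgets information, and the adversary deletes only the transitions that restore it.

There is an absolute constant $d$ such that, for arbitrarily large $N$, some $d$-regular multigraph on $[N]$ has a random walk of norm at most $1/2$ on mean-zero functions (Hoory, Linial and Wigderson 2006). Put $\ell=k-1$, and fix such a graph with $N\ge2m(d+1)^\ell$. Let $B(z,r)$ denote its ball of radius $r$ around $z$.

The state space consists of a state $*$ and all triples $(r,z,\omega)$ with $0\le r<\ell$, $z\in[N]$ and $\omega\in\{0,1\}^{B(z,r)}$. Define a kernel $\tilde R$ as follows.

- From $(r,z,\omega)$ with $r\ge1$, choose a uniform neighbor $z'$ of $z$ and move to $(r-1,z',\omega|_{B(z',r-1)})$.
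- All other states are absorbing.

For $\sigma\in\{0,1\}^N$, write $x_\sigma(r,z)=(r,z,\sigma|_{B(z,r)})$. Let $R_\sigma$ agree with $\tilde R$, except that it moves from $x_\sigma(0,z)$ to $x_\sigma(\ell-1,z')$ for a uniform neighbor $z'$. With $b=\min\{1,\ell\eta/4\}$, set
$$\tilde P=(1-2\gamma)I+2\gamma\tilde R,\qquad P_\sigma=(1-2\gamma)I+2\gamma R_\sigma,$$
$$\pi_\sigma=(1-b)\delta_*+\frac b{\ell N}\sum_{r,z}\delta_{x_\sigma(r,z)} .$$

On the states $x_\sigma(r,z)$, the kernel $R_\sigma$ is the product of a cyclic shift and the expander walk. So $\pi_\sigma$ is stationary for $P_\sigma$. Only rows with $r=0$ are corrupted, and the corruption is at most $4\gamma b/\ell\le\varepsilon$.

Let $E$ be spanned by the indicators of $*$ and of the $\ell$ layers, so that $\dim E\le k$. For $f\perp E$, we have $\|R_\sigma f\|\le\frac12\|f\|$, and hence $\|(I-P_\sigma)f\|\ge\gamma\|f\|$. Both assumptions therefore hold.

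Draw $\sigma$ uniformly. The matrix $\tilde P$ and the positions $(r,z)$ of the samples are independent of $\sigma$. The samples reveal at most $m(d+1)^\ell\le N/2$ of its coordinates, and the other coordinates remain uniform.

Fix an unrevealed coordinate $z$ and any $r$. Let $q_0$ and $q_1$ be the masses that the estimate gives to the states $(r,z,\omega)$ with $\omega(z)=0$ and $\omega(z)=1$. With $u=b/(\ell N)$, the true masses are $(u,0)$ or $(0,u)$, with equal probability. The conditional expected contribution of these states to $H^2$ is at least
$$\frac12\sum_{i=0}^1\Big(q_i+(\sqrt{q_i}-\sqrt u)^2\Big)\ge\frac u2 .$$
Summing over at least $\ell N/2$ pairs $(r,z)$ gives
$$\mathbb EH^2(\hat\pi,\pi_\sigma)\ge\frac b4\ge\frac{\min\{1,k\eta\}}{32}.$$

**The term $\eta$, for every $k$.** Use the same states and distributions with $\ell=1$ and $b=\eta/2$. Set
$$P_\sigma(x,\cdot)=(1-\gamma)\delta_x+\gamma\pi_\sigma,\qquad\tilde P(x,\cdot)=(1-\gamma)\delta_x+\gamma\delta_* .$$
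The chain $P_\sigma$ is reversible and satisfies Assumption 2.2 with $E$ equal to the constants. The corruption is $2\gamma b=\varepsilon$. The preceding argument gives error at least $\eta/8$.

**The term $(k-1)/m$, for $k\ge2$.** This is Assouad's argument. Let $k'=\lfloor k/2\rfloor$, take the states $[k']\times\{+,-\}$, and let $P=\tilde P=I$. Assumption 2.2 holds with $E=L^2(\pi)$. For uniform $\sigma\in\{\pm1\}^{k'}$, set
$$\pi_\sigma(i,\pm)=\frac{1\pm\theta\sigma_i}{2k'},\qquad\theta^2=\frac16\min\Big\{1,\frac{k'}m\Big\}.$$
If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the corresponding laws of the samples is at most $3m\theta^2/k'\le1/2$. By Pinsker's inequality, every guess of $\sigma_i$ errs with probability at least $1/4$.

The two possible values of $\sqrt{\pi_\sigma(i,+)}$ differ by at least $\theta/\sqrt{2k'}$. Guess $\sigma_i$ according to which of them is closer to $\sqrt{\hat\pi(i,+)}$. Each wrong guess contributes at least $\theta^2/(8k')$ to $H^2$. The expected error is therefore at least $\theta^2/32$. ∎
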